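# Zeroth Order Estimators for Derivatives of Every Order: Minimax Errors and the Cost of Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the $r$-th derivative of a function on $\mathbb R^n$ can be estimated from $N$ function values, each wrong by at most $\varepsilon$, when the $p$-th derivative is bounded by $L$. We find the minimax error, up to powers of $\log n$, for all $1\le r<p$ and all budgets $N\gtrsim n^r$. The result covers randomized and deterministic algorithms, and a family of tensor norms that includes the spectral and Frobenius norms. For $p=r+1$, polynomial budgets and the spectral norm, the error is $\widetilde\Theta(n^{\alpha}L^{r/p}\varepsilon^{1/p})$. Here $\alpha=\frac r2$ for entry-wise finite differences, $\alpha=\frac12(1+\frac12+\dots+\frac1r)$ for the best deterministic algorithm, and $\alpha=\frac{r}{2r+2}$ for the best randomized algorithm. The last rate is attained by finite differences along independent random orthonormal frames, which extend the estimators of Feng and Wang. To match them, a deterministic algorithm needs $\exp(\widetilde\Theta(n^\gamma))$ values, and we compute $\gamma$ in every case.

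## 1 Introduction

A finite difference formula must balance truncation error against errors in the function values. In one variable, the best balance is classical. In $n$ variables it also depends on how the directions are chosen.

Feng and Wang (2022) estimated gradients and Hessians along random frames from the Stiefel manifold. With full frames, their observed errors were about 130 times smaller than those of entry-wise differences for the gradient ($n=500$), and about 30 times smaller for the Hessian ($n=100$). They called this "better-than-definition" accuracy. Their variance bounds do not explain it, since these have the same order as the worst-case squared errors of the entry-wise formulas. This raises two questions. What is the best possible accuracy, and how much of it requires randomness? We answer both for derivatives of every order.

Let
$$D_{t,v}h(x)=\frac1t\sum_{0<|\nu|\le\ell}c_\nu\,h(x+\nu tv),\qquad c_\nu=\frac{(-1)^{\nu+1}(\ell!)^2}{\nu(\ell-\nu)!(\ell+\nu)!},$$
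be the central difference that equals $\partial_vh$ on polynomials of degree at most $2\ell$. Suppose that we can evaluate a function $\tilde f$ with $|\tilde f-f|\le\varepsilon$. Given orthonormal bases $V^j=[v^j_1,\dots,v^j_n]$ and steps $t_j$, we estimate $\partial^rf(0)$ by
$$\widehat T=\sum_{i_1,\dots,i_r}\Big(D_{t_1,v^1_{i_1}}\cdots D_{t_r,v^r_{i_r}}\tilde f\Big)(0)\;v^1_{i_1}\otimes\dots\otimes v^r_{i_r}.\tag{1}$$
This uses $(2\ell n)^r$ values. The *entry-wise estimator* takes coordinate bases and equal steps. The *Stiefel estimator* takes independent uniformly random bases and equal steps. For $\ell=1$ and $r\le2$, the latter is the full-frame estimator of Feng and Wang, up to symmetrization.

We measure errors in a norm $\|\cdot\|_\pi$ attached to a partition $\pi$ of the $r$ tensor slots into $b$ blocks (Definition 1). The spectral norm has $b=r$, and the Frobenius norm has $b=1$. Assume $\|\partial^pf\|\le L$, and put
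$$E_0=n^{\frac{r-b}2}L^{\frac rp}\varepsilon^{1-\frac rp},\qquad S_i=\sum_{j=1}^i\frac1{p-j},\qquad \Phi_i(m)=\Big(\frac{\sqrt n}{m^{1-1/p}}\Big)^{S_i}\Big(\frac nm\Big)^{\frac{b-i}{2(p-i)}}.$$
Our main result (Theorems 2–4) is the following. For every $N\ge p(pn+1)^r$, with $m=\min\{n,\log N\}$, the minimax errors over all algorithms that use $N$ values are
$$\boxed{\ \mathcal E^{\rm ran}(N)=\widetilde\Theta\big(E_0\,\Phi_0(m)^{p-r}\big),\qquad \mathcal E^{\rm det}(N)=\widetilde\Theta\Big(E_0\max_{0\le i\le b}\Phi_i(m)^{p-r}\Big).\ }\tag{2}$$
The algorithms may be adaptive and nonlinear. The notation $\widetilde\Theta$ hides constants and powers of $\log n$ that depend only on $p$. It hides no power of $\log N$.

**Remark 1.** Order $n^r$ values are needed for any finite error. Indeed, let $f$ be a Gaussian homogeneous polynomial of degree $r$ with arbitrarily large variance. After $N<\binom{n+r-1}{r}$ exact values, its posterior still has the prior variance in some direction.

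**Three Levels of Accuracy**

For polynomial budgets, (2) becomes
$$\mathcal E^{\rm ran}=\widetilde\Theta\Big(E_0\,n^{\frac{p-r}2\cdot\frac bp}\Big),\qquad \mathcal E^{\rm det}=\widetilde\Theta\Big(E_0\,n^{\frac{p-r}2\left(\frac1{p-1}+\dots+\frac1{p-b}\right)}\Big).$$
Formula (1) attains both rates. The Stiefel estimator attains the first, and coordinate bases with *unequal* steps attain the second. For $r\ge2$, the entry-wise estimator is therefore suboptimal even among deterministic methods. Table 1 gives examples.

| Target | Entry-wise | Best deterministic | Stiefel (best randomized) | $\gamma$ |
|---|---|---|---|---|
| Gradient, $p=3$ | $1/2$ | $1/2$ | $1/3$ | $1/4$ |
| Hessian, Frobenius, $p=4$ | $1$ | $5/6$ | $3/4$ | $1/6$ |
| Hessian, spectral, $p=4$ | $1$ | $5/6$ | $1/2$ | $4/15$ |
| Third derivative, spectral, $p=4$ | $3/2$ | $11/12$ | $3/8$ | $13/33$ |
| Order $r$, spectral, $p=r+1$ | $r/2$ | $\frac12\sum_{j\le r}\frac1j$ | $\frac r{2r+2}$ | Eq. (3) |

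*Table 1: The exponent of $n$ that multiplies $L^{r/p}\varepsilon^{1-r/p}$ at polynomial budgets, with optimized steps. The last column is defined below.*

**The Cost of Determinism**

To match the guarantee of the Stiefel estimator, a deterministic algorithm needs $\exp(\widetilde\Theta(n^\gamma))$ values, and this many suffice (Corollary 1). The exponent is
$$\gamma=\max_{1\le i\le b}\ \frac{S_i+\frac{b-i}{p-i}-\frac bp}{2(1-\frac1p)S_i+\frac{b-i}{p-i}}\in(0,1).\tag{3}$$
For example, when $p=4$, the $4n^2$ random evaluations of the Hessian estimator are worth $\exp(\widetilde\Theta(n^{4/15}))$ deterministic ones in spectral norm.

### Related Works

The factor $L^{r/p}\varepsilon^{1-r/p}$ comes from the Landau–Kolmogorov inequality and the one-dimensional theory of optimal differentiation (Stechkin, 1967). Davydov and Schaback (2018) study optimized formulas in a fixed dimension. Random directions were analyzed by Flaxman et al. (2005) and Nesterov and Spokoiny (2017), among others. Berahas et al. (2022) compare particular gradient estimators under bounded noise, and Berahas et al. (2026) give a recent account. Lam et al. (2020) study minimax gradient estimation under stochastic noise. Wang et al. (2024) treat Hessians of low rank.

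The closest works are Feng and Wang (2022) and Loginov et al. (2026). The latter estimate gradients by high order differences along a random orthonormal basis, which is the case $r=1$ of (1), and study oracle complexity and admissible noise in optimization. Gaps between deterministic and randomized methods are known for volume computation (Bárány and Füredi, 1987) and for zeroth order optimization (Peng et al., 2026; Krieg, 2026). To our knowledge, the formulas (2) for general orders, norms and budgets are new.

Several of our tools are borrowed. Partition norms and iterated moment inequalities come from Latała (2006) and Adamczak and Wolff (2015). Hiding a random direction below the noise is a familiar device (Singer and Vondrák, 2015), as is smoothing a hard instance (Agarwal and Hazan, 2018). Our deterministic lower bound combines the regularization of Lasry and Lions (1986), patching in the manner of Whitney (1934), and the interpolation polynomials of Gontcharoff (1930). Its new ingredient is that each interpolation node follows the query set at its own scale.

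## 2 Preliminaries

Fix integers $1\le b\le r<p$. We write $a\lesssim a'$ for $a\le Ca'$. All constants $c,C>0$ depend only on $p$, and $n$ is larger than such a constant. Unless stated otherwise, $\ell=\lfloor p/2\rfloor$. The Euclidean norm is $|\cdot|$, and $\mathbb B$ is the closed unit ball.

**Definition 1.** For a partition $\pi$ of $\{1,\dots,r\}$ into $b$ blocks, let
$$\|T\|_\pi=\sup\Big\{\Big\langle T,\bigotimes_{I\in\pi}U_I\Big\rangle:\ U_I\in(\mathbb R^n)^{\otimes I},\ \|U_I\|_F\le1\Big\}.$$
The partition into singletons gives the spectral norm $\|T\|$.

Clearly $\|T\|\le\|T\|_\pi\le\|T\|_F$. Since derivatives are symmetric, we may assume that slots $1,\dots,b$ lie in different blocks.

**Definition 2.** A function $f$ is *$(p,L)$-smooth* if it is $C^p$ and $\|\partial^pf\|\le L$ everywhere. An algorithm has *error at most $\eta$* if it returns $T$ with $\|T-\partial^rf(0)\|_\pi\le\eta$, with probability at least $2/3$, for every such $f$ and every measurable oracle $\tilde f$ with $\sup|\tilde f-f|\le\varepsilon$. The infima of $\eta$ over randomized and deterministic algorithms with at most $N$ queries are $\mathcal E^{\rm ran}(N)$ and $\mathcal E^{\rm det}(N)$.

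Rescaling the argument and the values of $f$ shows that both minimax errors are proportional to $L^{r/p}\varepsilon^{1-r/p}$. We may therefore choose convenient values of $L,\varepsilon>0$ in each proof.

Fix a smooth $\chi$ that equals $1$ on $[-1,1]$ and has support in $(-2,2)$, and let $\psi(x)=\chi(2|x|^2)$. Then $\psi$ is supported inside $\mathbb B$, and $\|\partial^k\psi\|\lesssim1$ for $k\le p$. We also use the standard net bound: the unit sphere has a $\frac1{2k}$-net of size at most $(1+4k)^n$, and the spectral norm of a $k$-tensor is at most twice its largest absolute value on tuples from this net.

The next four propositions are proved in the Appendix.

**Proposition 1.** Let $0\le k<q\le p$ and $q-k\le2\ell\le2p$. For a $(q,L)$-smooth $h$ and unit vectors $v_i$,
$$\big|D_{t,v_1}\cdots D_{t,v_k}h(x)-\partial^kh(x)[v_1,\dots,v_k]\big|\lesssim Lt^{q-k}.$$
The left side vanishes for polynomials of degree less than $q$.

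**Proposition 2.** If every slice $T[\cdot,\dots,\cdot,e_{i_{b+1}},\dots,e_{i_r}]$ has spectral norm at most $K$, then $\|T\|_\pi\le n^{(r-b)/2}K$. In particular, $\|T\|_\pi\le n^{(r-b)/2}\|T\|$.

For upper bounds, it suffices to estimate averaged derivatives of order $b$.

**Proposition 3.** Let $L=1$. Suppose that a procedure returns, for all tuples $u=(u_1,\dots,u_b)$ from a fixed $\frac1{2b}$-net, numbers within $O(1)$ of $\mathbb E\,\partial^bf(Y_u)[u]$. Suppose that the law of $Y_u$ does not depend on $f$, and that $\mathbb E|Y_u|^p\lesssim1$. Then at most $p(pn)^{r-b}$ runs of the procedure, if all succeed, yield $T$ with $\|T-\partial^rf(0)\|_\pi\lesssim n^{(r-b)/2}$.

One sequence of scales governs both deterministic bounds. For $m\in[1,n]$, set
$$\lambda=\sqrt{m/n},\qquad M=m^{\frac12-\frac1p},\qquad\theta=M\lambda,$$
so that $\Phi_i=\theta^{-S_i}\lambda^{-(b-i)/(p-i)}$. Starting from $A_b=1$ and $t_{b+1}=1/M$, define
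$$t_j=\min\big\{1/M,\ (\theta A_j)^{1/(p-j)}\big\},\qquad A_{j-1}=\theta t_jA_j\qquad(j=b,\dots,1).\tag{4}$$
Thus $A_j=\prod_{l=j+1}^b\theta t_l\le1$. Let $J$ be the largest $j$ with $t_j<1/M$, or $0$ if there is none.

**Proposition 4.** We have $A_0^{-1/p}=\Phi_J=\max_i\Phi_i$. If $J\ge1$, then $\theta<1$ and $\lambda^bM^p<1$, and for all $j\le J$,
$$t_j^{p-j}=\theta A_j,\qquad\theta t_{j+1}\le t_j\le t_{j+1}.$$
Moreover, $t_j=\theta^{1/(p-j)}t_{j+1}$ for $j<J$.

Besides standard concentration inequalities, we use two published results.

**Fact 1** (Meckes, 2019, Chapter 5; Aida and Stroock, 1994). For $n\ge3$, the uniform measure on either component of $O(n)$ satisfies a logarithmic Sobolev inequality with constant $O(1/n)$ in the Frobenius metric. Consequently, for $C^1$ functions $H$ and $q\ge2$,
$$\|H-\mathbb EH\|_{L^q}\le C_1\sqrt{q/n}\,\big\||\nabla H|\big\|_{L^q},$$
where $C_1$ is an absolute constant.

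**Fact 2** (Lasry and Lions, 1986). Let $g$ be bounded and $K$-Lipschitz on $\mathbb R^n$, and let $\rho>0$. Then
$$g^\sharp(x)=\sup_v\inf_w\Big[g(x+v+w)+\frac{K|w|^2}{4\rho}-\frac{K|v|^2}{2\rho}\Big]$$
is differentiable, $\nabla g^\sharp$ is $O(K/\rho)$-Lipschitz, and $|g^\sharp-g|=O(K\rho)$. The constants are absolute.

## 3 Randomized Estimation

### 3.1 Error of the Stiefel Estimator

Along coordinate axes, the $n^r$ truncation errors in (1) can align. Along random frames they cancel, and the spectral norm of the truncation error does not grow with $n$.

**Theorem 1.** Let $p-r\le2\ell\le2p$, and let all steps equal $\delta$.

(a) If $f$ is $(p,L)$-smooth, the Stiefel estimator satisfies
$$\big(\mathbb E\|\widehat T-\partial^rf(0)\|_\pi^n\big)^{1/n}\lesssim n^{\frac{r-b}2}L\delta^{p-r}+n^{\frac r2}\varepsilon\delta^{-r}.$$
For $\delta^p=n^{b/2}\varepsilon/L$, its error is $\lesssim E_0\,n^{b(p-r)/(2p)}$ with probability at least $1-e^{-n}$.

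(b) The worst-case error of the entry-wise estimator has order $n^{r/2}(L\delta^{p-r}+\varepsilon\delta^{-r})$.

With $\varepsilon=0$, part (a) improves both full-frame variance bounds of Feng and Wang (2022) by a factor of $n$. Part (b) is proved in the Appendix. Part (a) rests on the following lemma.

**Lemma 1.** Let $K(v_1,\dots,v_r)$ be a $C^r$ function that is odd in each $v_j\in\mathbb R^n$. Suppose that its mixed derivative, taken once in each argument, has spectral norm at most $1$ whenever all $|v_j|=1$. For independent uniform orthonormal bases, the array $W=\big(K(v^1_{i_1},\dots,v^r_{i_r})\big)$ satisfies $(\mathbb E\|W\|^n)^{1/n}\lesssim1$.

*Proof.* We show by induction on $r$ that $\|W[a^1,\dots,a^r]\|_{L^n}\le(10C_1)^r$ for fixed unit vectors $a^j$. For $r=0$, the hypothesis reads $|K|\le1$. For $r\ge1$, write
$$W[a^1,\dots,a^r]=\sum_ia^1_i\,h(v^1_i),\qquad h(v)=\sum_{i_2,\dots,i_r}a^2_{i_2}\cdots a^r_{i_r}K(v,v^2_{i_2},\dots,v^r_{i_r}).$$
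For fixed unit $v$ and $w$, the induction hypothesis applies to $\partial_wh(v)$. A maximum of $5^n$ variables costs at most a factor $5$ in $L^n$. The net bound therefore gives $\||\nabla h(v)|\|_{L^n}\le10(10C_1)^{r-1}$.

Condition on $V^2,\dots,V^r$ and on $\det V^1$. Each $v^1_i$ is uniform on the sphere and $h$ is odd, so the sum has conditional mean zero. Hence
$$\mathbb E\Big|\sum_ia^1_ih(v^1_i)\Big|^n\overset{①}{\le}C_1^n\,\mathbb E\Big(\sum_i(a^1_i)^2|\nabla h(v^1_i)|^2\Big)^{n/2}\overset{②}{\le}C_1^n\sum_i(a^1_i)^2\,\mathbb E|\nabla h(v^1_i)|^n\overset{③}{\le}(10C_1)^{rn}.$$
Here ① is Fact 1, ② is Jensen's inequality, and ③ uses the independence of $h$ and $V^1$. Finally, the net bound passes to $\|W\|$ at the cost of a factor $2(1+4r)^r$. ∎

*Proof of Theorem 1(a).* The bases are orthonormal, so a tensor of the form (1) has the same spectral and Frobenius norms as its array of coefficients. The noise thus contributes $\lesssim n^{r/2}\varepsilon\delta^{-r}$ in Frobenius norm.

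Let $R$ be $f$ minus its Taylor polynomial of degree $p-1$ at $0$. By Proposition 1, the truncation error has coefficients given by the kernel
$$K(v_1,\dots,v_r)=D_{\delta,v_1}\cdots D_{\delta,v_r}R(0).$$
This kernel is odd in each argument because $c_{-\nu}=-c_\nu$. Its mixed derivative is
$$\sum_{\nu_1,\dots,\nu_r}\Big(\prod_jc_{\nu_j}\nu_j\Big)\,\partial^rR\Big(\delta\sum_j\nu_jv_j\Big),$$
which has spectral norm $\lesssim L\delta^{p-r}$. Lemma 1 and Proposition 2 give the moment bound, and Markov's inequality gives the probability bound. ∎

### 3.2 Minimax Error of Randomized Estimators

**Theorem 2.** Let $N\ge3$ and $m=\min\{n,\log N\}$.

(a) $\mathcal E^{\rm ran}(N)\gtrsim E_0\Phi_0(m)^{p-r}$.

(b) If $N\ge n^C$, then $\mathcal E^{\rm ran}(N)\lesssim E_0\Phi_0(m)^{p-r}$. For all $N\ge(pn)^r$, this holds up to a power of $\log n$.

Both of our lower bounds start from a polynomial that is almost flat on the queries.

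**Lemma 2.** There is a random polynomial $\zeta$ with $\zeta(0)=0$ such that:

(i) $\|\partial^k\zeta\|\lesssim1$ on $\mathbb B$ for $0\le k\le p$;

(ii) $\|\partial^r(\zeta^b)(0)\|_\pi\gtrsim n^{(r-b)/2}$;

(iii) for every fixed $X\subset\mathbb B$ with $|X|\le N+1$, the restriction of $\zeta$ to $X$ is $C\lambda$-Lipschitz with probability at least $0.9$.

*Proof.* Take disjoint groups $x^1,\dots,x^r$ of $n_0=\lfloor n/r\rfloor$ coordinates each. For $I\in\pi$, let $\xi_I\in(\mathbb R^{n_0})^{\otimes I}$ have independent random signs as entries. Set
$$\zeta(x)=n_0^{-1/2}\sum_{I\in\pi}\Big\langle\xi_I,\bigotimes_{s\in I}x^s\Big\rangle.$$
By Hoeffding's inequality and the net bound, all $\xi_I$ satisfy $\|\xi_I\|\lesssim\sqrt{n_0}$ with probability at least $1/2$. We condition on this event, which gives (i).

The coefficient of $x^1_{i_1}\cdots x^r_{i_r}$ in $\zeta^b$ is $b!\,n_0^{-b/2}\prod_I\xi_I(i_I)$. Test $\partial^r(\zeta^b)(0)$ against $U_I=n_0^{-|I|/2}\xi_I$, with slot $s$ placed in group $s$. The result is $b!\,n_0^{(r-b)/2}$, which gives (ii).

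If $m=n$, then (iii) follows from (i). Otherwise $m=\log N$. Before conditioning, $\zeta(x)-\zeta(x')$ is a sum of random signs whose coefficient vector has norm $\lesssim|x-x'|/\sqrt n$. Hoeffding's inequality and a union bound over pairs in $X$ give (iii) with failure probability at most $0.05$. Conditioning at most doubles this probability. ∎

*Proof of Theorem 2(a).* Let $f=\psi\zeta^b$, which is $(p,C)$-smooth, and let $\varepsilon=C\lambda^b$. Use the oracles $\pm f\,\mathbf 1\{|f|>\varepsilon\}$ for $\pm f$.

Fix the random seed of the algorithm and run it with all answers equal to zero. Let $X$ consist of $0$ and the queries that lie in $\mathbb B$. By (iii), with probability at least $0.9$ we have $|f|\le\varepsilon$ at every query. In that case the algorithm returns the same tensor for $f$ and $-f$.

Averaged over $\zeta$ and the sign, an error below $\|\partial^rf(0)\|_\pi$ thus has probability at most $0.55$. By (ii), $\mathcal E^{\rm ran}\gtrsim n^{(r-b)/2}$ for $L=C$ and $\varepsilon=C\lambda^b=C\Phi_0^{-p}$. Rescaling gives the claim. ∎

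*Proof of Theorem 2(b).* If $N<n^C$, then $m\lesssim\log n$ and Theorem 1(a) suffices. For larger $N$, it is enough to attain the bound for each $m\in[1,n]$ with $n^Ce^{Cm}$ queries. Take $L=1$ and $\varepsilon=\lambda^b\in[n^{-p},1]$. We construct a procedure as in Proposition 3.

Coordinate differences of step $1$ give all Taylor coefficients of $f$ of order below $p$ to within $O(1)$, using $O(n^{p-1})$ queries. After subtracting the resulting known polynomial, we may assume $|\tilde f(y)|\lesssim n^p(1+|y|)^p$.

Let $Z\sim\mathcal N(0,I/n)$. The function $F(y)=\mathbb Ef(y+Z)$ is $(p,1)$-smooth, and it is within $\varepsilon$ of
$$\mathbb E\tilde f(y+Z)=\mathbb E\big[\tilde f(Z)\,e^{n\langle y,Z\rangle-n|y|^2/2}\big].$$
For $|y|\le\ell b\lambda$, the last integrand has second moment $\lesssim n^{2p}e^{Cm}$ by Cauchy–Schwarz. Query $\tilde f$ at $n^Ce^{Cm}$ independent copies of $Z$. For each such $y$, a median of means then gives $F(y)$ to within $2\varepsilon$, with failure probability at most $e^{-n^2}$.

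A union bound covers all points $y=\lambda\sum_j\nu_ju_j$ with $u_j$ in the net, and all the runs needed in Proposition 3. By Proposition 1, applying $D_{\lambda,u_1}\cdots D_{\lambda,u_b}$ to these estimates gives $\partial^bF(0)[u]=\mathbb E\,\partial^bf(Z)[u]$ with error $\lesssim\varepsilon\lambda^{-b}+\lambda^{p-b}\lesssim1$. Proposition 3 and rescaling finish the proof. ∎

## 4 Deterministic Estimation

### 4.1 Upper Bound for Deterministic Estimators

**Theorem 3.**

(a) In (1), take coordinate bases and $t_1=(\varepsilon/L)^{1/p}$. Let $t_{j+1}=n^{1/(2(p-j))}t_j$ for $j\le b$, and $t_{j+1}=t_j$ for $j>b$. Then the error is $\lesssim E_0\,n^{(p-r)S_b/2}$.

(b) For every integer $m\in[1,n]$, there is a nonadaptive deterministic algorithm with at most $p(pn+1)^{mr}$ queries and error $\lesssim E_0\max_i\Phi_i(m)^{p-r}$.

A budget $N\ge p(pn+1)^r$ allows an integer $m\ge1$ within a factor $O(\log n)$ of $\min\{n,\log N\}$. Hence (b) gives the deterministic upper bound in (2). The idea behind (b) is to average a coordinate difference along a walk of $m$ steps. The differences telescope, which divides the effect of the noise by $m$.

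*Proof.* Take $L=1$ and $\varepsilon=A_0$, with the scales $t_j$ from (4). A finite signed measure $\mu$ acts on functions by $\mu h(x)=\int h(x+y)\,\mu(dy)$. Products of measures are convolutions, and all these operators commute with derivatives.

*Step 1: one direction.* Fix unit vectors $u_1,\dots,u_b$. For each $j$, put $\tau_j=t_jm^{-1/p}$ and
$$\Delta_j=\sum_{i=1}^n(u_j)_i\,D_{\tau_j,e_i}.$$
This measure has mass zero and total variation at most $\omega_j:=\sqrt n\,\tau_j^{-1}\sum_\nu|c_\nu|$. Divide its positive and negative parts by $\omega_j$, and complete each to a probability measure with an atom at $0$. This gives $\Delta_j=\omega_j(P-Q)$. Both $P$ and $Q$ are supported on $\{\nu\tau_je_i:|\nu|\le\ell,\ i\le n\}$, and their means have norm $\lesssim\tau_j/\sqrt n$. Define
$$\mu_j=\frac1m\sum_{l=0}^{m-1}P^lQ^{m-1-l},\qquad\Lambda_j=\Delta_j\mu_j=\frac{\omega_j}m(P^m-Q^m).$$
These measures have three properties.

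- The total variation of $\Lambda_j$ is $\lesssim\sqrt n/(m\tau_j)=1/(\theta t_j)$.
- The support of $\Lambda_j$ lies in a set of at most $(pn+1)^m$ points that does not depend on $u_j$.
- The measure $\mu_j$ is a mixture of laws of sums of $m-1$ independent bounded steps. By the second moment and the bounded differences inequality, a sample $Y_j$ from it satisfies $(\mathbb E|Y_j|^p)^{1/p}\lesssim\tau_j\sqrt m+m\tau_j/\sqrt n\lesssim Mt_j\le1$.

*Step 2: truncation in direction $j$.* Let $h=\partial_{u_1}\cdots\partial_{u_{j-1}}f$. We claim that
$$\sup\big|(\Lambda_j-\mu_j\partial_{u_j})h\big|\lesssim(1+\theta^{-1})\,t_j^{p-j}.\tag{5}$$
Write $h=h_1+h_2$, where $h_1=D_{t_j,u_1}\cdots D_{t_j,u_{j-1}}f$. This splitting is used only in the analysis.

The function $h_1$ is $(p,Ct_j^{1-j})$-smooth. Applying Proposition 1 in each coordinate gives
$$|(\Delta_j-\partial_{u_j})h_1|\lesssim\sqrt n\,\tau_j^{p-1}t_j^{1-j}=t_j^{p-j}/\theta.$$
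Averaging by $\mu_j$ preserves this bound.

Proposition 1, applied to $f$ and to $\partial_{u_j}f$, also gives $|h_2|\lesssim t_j^{p-j+1}$ and $|\partial_{u_j}h_2|\lesssim t_j^{p-j}$. Hence $|\Lambda_jh_2|\lesssim t_j^{p-j}/\theta$ and $|\mu_j\partial_{u_j}h_2|\lesssim t_j^{p-j}$. This proves (5).

*Step 3: all directions.* Replace $\tilde f$ by $f$, and then replace $\Lambda_j$ by $\mu_j\partial_{u_j}$ in the order $j=1,\dots,b$. The product $\Lambda_{j+1}\cdots\Lambda_b$ has total variation $\lesssim1/A_j$. With $Y\sim\mu_1\cdots\mu_b$, we obtain
$$\big|\Lambda_1\cdots\Lambda_b\tilde f(0)-\mathbb E\,\partial^bf(Y)[u_1,\dots,u_b]\big|\lesssim\frac\varepsilon{A_0}+\sum_{j=1}^b\frac{(1+\theta^{-1})\,t_j^{p-j}}{A_j}\lesssim1.\tag{6}$$
If $\theta\le1$, the last bound follows from $t_j^{p-j}\le\theta A_j$. If $\theta>1$, then $J=0$, so $A_j=(\theta/M)^{b-j}\ge t_j^{p-j}$.

Proposition 3 now gives error $\lesssim n^{(r-b)/2}$ from at most $p(pn)^{r-b}(pn+1)^{mb}$ queries. Proposition 4 and rescaling prove (b).

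For (a), take $m=1$. Then $\theta=n^{-1/2}$, $J=b$, $t_{b+1}=1$ and $t_1^p=A_0$, so the steps have the stated values. Also $Y=0$, and $\Lambda_j=\Delta_j$ is linear in $u_j$. Thus (6) says that the coordinate formula of order $b$ has spectral error $O(1)$ at any base point. The remaining $r-b$ differences of step $1$ are exactly those in the last paragraph of the proof of Proposition 3. ∎

### 4.2 Lower Bound for Deterministic Estimators

**Theorem 4.** For $N\ge3$ and $m=\min\{n,\log N\}$,
$$\mathcal E^{\rm det}(N)\gtrsim E_0\max_{0\le i\le b}\Phi_i(m)^{p-r}.$$

The function $\zeta^b$ used in Theorem 2 has size $\lambda^b$ on the queries. Against a deterministic algorithm the queries are known in advance, and we deform $\zeta^b$ until its size on them is $A_0$. To do so, we write $\zeta^b/b!$ as a $b$-fold integral and move the lower limit of the $j$-th integral toward the query set at scale $t_j$.

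Let $\theta_*\in(0,1)$ be a small constant, fixed at the end of the proof. If $J=0$, Theorem 2(a) suffices. It also suffices if $\theta\ge\theta_*$, since then $\Phi_i\lesssim\lambda^{-(b-i)/(p-i)}\le\Phi_0$. So assume $J\ge1$ and $\theta<\theta_*$. In particular, $m=\log N$. The constants in the construction below do not depend on $\theta_*$.

Run the algorithm with all answers equal to zero. Let $X$ consist of $0$ and the queries in $\mathbb B$. Fix a polynomial $\zeta$ from Lemma 2 that is $K$-Lipschitz on $X$, where $K=C\lambda$.

**Lemma 3.** There are a function $g$ with $g=\zeta$ on $X$, and smooth functions $g_s$ for $s>0$, such that $g_s=0$ for $s\ge1/M$ and
$$|g_s-g|\lesssim\theta s,\qquad\|\partial^kg_s\|\lesssim\theta s^{1-k}\quad(1\le k\le p).$$

*Proof.* Define the seminorm
$$|v|_X=\max_{x\ne x'\in X}\frac{\langle v,x-x'\rangle}{|x-x'|},$$
taken to be zero if $X=\{0\}$. It is at most $|v|$, with equality on $X-X$. For a standard Gaussian vector $Z$, we have $\mathbb E|Z|_X\lesssim\sqrt m$. Let
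$$g(x)=\min\Big\{\max_X\zeta,\ \min_{x'\in X}\big(\zeta(x')+K|x-x'|_X\big)\Big\}.$$
Then $g=\zeta$ on $X$, $|g|\le K$, and $g$ is $K$-Lipschitz for $|\cdot|_X$. For $s\ge1/M$ we have $K\lesssim\theta s$, so $g_s=0$ works.

For $s<1/M$, apply Fact 2 with $\rho=Ms$. The function $g^\sharp$ is built from translates of $g$ by infima and suprema, so it is still $K$-Lipschitz for $|\cdot|_X$. Put
$$g_s(x)=\mathbb Eg^\sharp(x+\tau Z),\qquad\tau=\rho/\sqrt m=sm^{-1/p}.$$
Then $|g_s-g|\lesssim K\rho+K\tau\sqrt m\lesssim\theta s$, and $|\nabla g_s|\le K\lesssim\theta$. For $2\le k\le p$, let two derivatives fall on $g^\sharp$ and the rest on the Gaussian density. This gives
$$\|\partial^kg_s\|\lesssim\frac\lambda\rho\,\tau^{2-k}=\frac\lambda M\,m^{\frac{k-2}p}s^{1-k}\le\theta s^{1-k},$$
because $m^{(p-2)/p}=M^2$. ∎

We next patch these approximations, using fine scales only where $\zeta$ is close to $g$. Put $d(x)=|\zeta(x)-g(x)|$ and $\sigma_j(x)=\max\{t_j,d(x)\}$.

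**Lemma 4.** There are smooth functions $a_1,\dots,a_{b+1}$, with $a_j=0$ for $j>J$, such that on $\mathbb B$
$$|a_j-g|\lesssim\theta\sigma_j,\qquad\|\partial^ka_j\|\lesssim\theta\sigma_j^{1-k}\quad(1\le k\le p).$$

*Proof.* Define
$$a_j=\sum_{s\in\{t_j,2t_j,4t_j,\dots\}}\chi\Big(\frac{\zeta-g_s}s\Big)(g_s-g_{2s}).$$
Only terms with $s<1/M\le1$ can be nonzero. Thus the sum is finite, and it vanishes for $j>J$.

For small $\theta_*$, we have $|g_s-g|\le s/4$ for all $s$. Fix $x\in\mathbb B$. Near $x$, the cutoff equals $0$ if $s<d(x)/3$, and it equals $1$ if $s\ge2d(x)$. The terms of the second kind telescope to $g_{s'}$ for some $s'\in[\sigma_j(x),4\sigma_j(x)]$.

At most three other terms remain, and each has $s$ comparable to $\sigma_j(x)$. In each of them, for $0\le k\le p$, the cutoff has $k$-th derivative $\lesssim s^{-k}$ and $g_s-g_{2s}$ has $k$-th derivative $\lesssim\theta s^{1-k}$. Lemma 3 and the product rule finish the proof. ∎

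*Proof of Theorem 4.* For each $x$, form the Gontcharoff polynomials with nodes $a_j=a_j(x)$:
$$G_{b+1}=1,\qquad G_j(z)=\int_{a_j}^zG_{j+1}(w)\,dw.$$
The hard function is
$$f(x)=\psi(x)\,G_1(\zeta(x)).$$
Parametrizing each integral over $[0,1]$ gives, for any starting value $w_{j-1}$,
$$G_j(w_{j-1})=\mathbb E\prod_{l=j}^b(w_{l-1}-a_l),\qquad w_l=a_l+\beta_l(w_{l-1}-a_l),\tag{7}$$
where the $\beta_l$ are independent and uniform on $[0,1]$. They do not depend on $x$.

*Step 1: $f$ is small on the queries.* On $X$ we have $d=0$, so $|a_l-\zeta|\lesssim\theta t_l$. Apply (7) with $w_0=\zeta$. Each $w_{l-1}$ is a convex combination of $\zeta,a_1,\dots,a_{l-1}$, and the scales $t_l$ are nondecreasing. Hence
$$|f|\lesssim\prod_{l=1}^b\theta t_l=A_0\quad\text{on }X.$$
At queries outside $\mathbb B$, $f$ vanishes.

*Step 2: separating the scales.* Put
$$H_j=\int_{a_j}^{\zeta}\frac{(\zeta-w)^{j-1}}{(j-1)!}G_{j+1}(w)\,dw,\qquad B_j=\int_{a_j}^{a_{j+1}}\frac{(\zeta-w)^{j-1}}{(j-1)!}G_{j+1}(w)\,dw.$$
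Then $H_1=G_1(\zeta)$. For $j<b$, integration by parts and $G_{j+1}(a_{j+1})=0$ give $H_j=B_j+H_{j+1}$. Since $a_{b+1}=0$, we also have $H_b=B_b+\zeta^b/b!$. Finally, $B_j=0$ for $j>J$. Therefore
$$f=\frac{\psi\zeta^b}{b!}+\sum_{j=1}^J\psi B_j.\tag{8}$$
The term $B_j$ does not involve the rougher nodes $a_1,\dots,a_{j-1}$.

*Step 3: derivatives of the corrections.* We claim that
$$\|\partial^k(\psi B_j)\|\lesssim t_j^{p-k}\qquad(j\le J,\ b\le k\le p).\tag{9}$$
By (7), with $w_j$ uniform between $a_j$ and $a_{j+1}$,
$$\psi B_j=\frac1{(j-1)!}\,\mathbb E\Big[\psi\cdot(\zeta-w_j)^{j-1}\cdot(a_{j+1}-a_j)\prod_{l=j+1}^b(w_{l-1}-a_l)\Big].$$
Here each $w_{l-1}$ is a convex combination of $a_j,\dots,a_l$ whose coefficients do not depend on $x$.

Fix $x\in\mathbb B$, and let $\kappa=\sigma_j/\sigma_{j+1}\le1$. For $l\ge j$ we have $\sigma_l/\sigma_j\le t_l/t_j$, so Proposition 4 gives $\theta\le\kappa$. Also $\sigma_{j+1}\lesssim1$, so $\sigma_j\lesssim\kappa$. Lemmas 2 and 4 now give the following bounds, up to constants.

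| Factor | Size | First derivative | Derivative of order $q\ge2$ |
|---|---|---|---|
| $\psi$ | $1$ | $1$ | $1$ |
| $\zeta-w_j$ | $\sigma_j$ | $1$ | $1+\theta\sigma_j^{1-q}$ |
| $a_{j+1}-a_j$ | $\theta\sigma_{j+1}$ | $\theta$ | $\theta\sigma_j^{1-q}$ |
| $w_{l-1}-a_l$ | $\theta\sigma_l$ | $\theta$ | $\theta\sigma_j^{1-q}$ |

The second row uses $|\zeta-w_j|\lesssim d+\theta\sigma_{j+1}\lesssim\sigma_j$.

For $q\ge1$, the $q$-th derivative of each factor is at most $C\kappa\sigma_j^{-q}$ times its listed size. The only exception is the first derivative of $\zeta-w_j$, for which the bound holds without $\kappa$. There are just $j-1$ factors of this kind, and $k\ge j$. So every term in the product rule gains $\kappa$ at least once, and
$$\|\partial^k(\psi B_j)\|\lesssim\kappa\sigma_j^{-k}\cdot\sigma_j^{j-1}\,\theta\sigma_{j+1}\prod_{l=j+1}^b\theta\sigma_l=\theta\sigma_j^{b-k}\prod_{l=j+1}^b\frac{\theta\sigma_l}{\sigma_j}\overset{①}{\le}\theta A_jt_j^{j-k}\overset{②}{=}t_j^{p-k}.$$
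Here ① uses $k\ge b$, $\sigma_j\ge t_j$ and $\sigma_l/\sigma_j\le t_l/t_j$, and ② is Proposition 4. This proves (9).

*Step 4: conclusion.* By (8) and (9) with $k=p$, the function $f$ is $(p,C)$-smooth. For $k=r$ and $j\le J$, we have $t_j^{p-r}\le t_j\le\theta^{1/p}$. Lemma 2(ii) and Proposition 2 therefore give
$$\|\partial^rf(0)\|_\pi\ge(c-C\theta^{1/p})\,n^{(r-b)/2}\gtrsim n^{(r-b)/2},$$
once $\theta_*$ is small enough.

By Step 1, zero answers are admissible for both $f$ and $-f$ when $\varepsilon=CA_0$. The algorithm returns the same tensor for both, so its error on one of them is at least $\|\partial^rf(0)\|_\pi$. Rescaling and $A_0^{-1/p}=\max_i\Phi_i$ complete the proof. ∎

### 4.3 Comparison with Randomized Estimators

**Corollary 1.**

(a) The least $N$ for which $\mathcal E^{\rm det}(N)$ is at most the Stiefel guarantee $CE_0\,n^{b(p-r)/(2p)}$ satisfies $\log N=\widetilde\Theta(n^\gamma)$, with $\gamma$ as in (3).

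(b) Let $N\ge p(pn+1)^r$ and $\gamma'=b/(b+p-2)$. If $\log N\ge n^{\gamma'}$, then $\mathcal E^{\rm det}(N)/\mathcal E^{\rm ran}(N)=\widetilde\Theta(1)$. If $\log N\le n^{\gamma'-\eta}$ for a fixed $\eta>0$, this ratio grows at least like a power of $n$.

*Proof.* Each $\Phi_i$ is a decreasing power of $m$. Solving $\Phi_i(m)=n^{b/(2p)}$ gives $m=n^{\gamma_i}$, where $\gamma_0=0$ and $\gamma_i$ is the $i$-th fraction in (3). We have $\gamma>0$ because $S_b>b/p$, and $\gamma<1$ because $\Phi_i(n)\le1$. Theorems 3 and 4 now give (a).

If $m\ge n^{\gamma'}$, then $\lambda^bM^p\ge1$, so $J=0$ by Proposition 4. For smaller $m$, use the identity $(\Phi_1/\Phi_0)^{2p(p-1)}=n^b/m^{b+p-2}$. In both cases, (b) follows from (2). ∎

## 5 Discussions and Conclusion

### 5.1 Implications on Zeroth Order Optimization

Methods of order $r$ are usually analyzed with $p=r+1$, and their inexact versions ask for $\partial^rf$ to some spectral accuracy $\eta$. At polynomial budgets, the largest noise that permits this accuracy is $\widetilde\Theta(\eta^{r+1}L^{-r}n^{-s})$, where
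$$s=\frac{r(r+1)}2\ \text{ (entry-wise)},\qquad s=\frac{r+1}2\sum_{j=1}^r\frac1j\ \text{ (deterministic)},\qquad s=\frac r2\ \text{ (randomized)}.$$
For third order methods, these exponents are $6$, $11/3$ and $3/2$. They limit how well the derivative can be built. They do not constrain optimization algorithms that avoid building it.

### 5.2 Conclusion

The better-than-definition accuracy observed by Feng and Wang (2022) holds in the worst case for derivatives of every order. Up to logarithms, no algorithm with a polynomial budget improves on it, and reproducing it deterministically takes $\exp(\widetilde\Theta(n^\gamma))$ evaluations. The exact powers of $\log n$ in (2) and the best dependence of the constants on $p$ remain open. Our algorithms for large budgets establish query bounds only, and we make no claim about their running time.

## References

Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 162.

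Agarwal, N. and Hazan, E. (2018). Lower bounds for higher-order convex optimization. *COLT*.

Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1.

Bárány, I. and Füredi, Z. (1987). Computing the volume is difficult. *Discrete Comput. Geom.*, 2.

Berahas, A. S., Cao, L., Choromanski, K., and Scheinberg, K. (2022). A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.*, 22.

Berahas, A. S., Cao, L., and Scheinberg, K. (2026). Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086.

Davydov, O. and Schaback, R. (2018). Minimal numerical differentiation formulas. *Numer. Math.*, 140.

Feng, Y. and Wang, T. (2022). Stochastic zeroth order gradient and Hessian estimators: variance reduction and refined bias bounds. arXiv:2205.14737.

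Flaxman, A. D., Kalai, A. T., and McMahan, H. B. (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*.

Gontcharoff, W. (1930). Recherches sur les dérivées successives des fonctions analytiques. *Ann. Sci. École Norm. Sup.*, 47.

Krieg, D. (2026). Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642.

Lam, H., Li, H., and Zhang, X. (2020). Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55.

Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 34.

Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y., and Gasnikov, A. (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

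Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Nesterov, Y. and Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17.

Peng, Y., Tang, Z., and Jia, W. (2026). Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.

Singer, Y. and Vondrák, J. (2015). Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*.

Stechkin, S. B. (1967). Best approximation of linear operators. *Math. Notes*, 1.

Wang, T., Wang, Z., and Yu, J. (2024). Zeroth-order low-rank Hessian estimation via matrix recovery. arXiv:2402.05385.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36.

## A Proofs

### A.1 Proof of Proposition 1

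On polynomials, $D_{t,v}$ equals $\partial_v$ plus derivatives of order at least $2\ell+1$. A product of $k$ such operators therefore differs from $\partial_{v_1}\cdots\partial_{v_k}$ by derivatives of order at least $k+2\ell\ge q$. This proves exactness.

For general $h$, subtract its Taylor polynomial of degree $q-1$ at $x$. The remainder has zero $k$-th derivative at $x$ and is $O(Lt^q)$ on the stencil. The absolute values of the weights sum to $O(t^{-k})$. ∎

### A.2 Proof of Proposition 2

Each block $I$ contains exactly one of the slots $1,\dots,b$. Expand $U_I$ in the coordinate basis of its other slots. This produces $n^{|I|-1}$ vectors, whose norms sum to at most $n^{(|I|-1)/2}$ by Cauchy–Schwarz. Applying the slice bound term by term gives
$$\Big\langle T,\bigotimes_IU_I\Big\rangle\le K\prod_In^{(|I|-1)/2}=Kn^{(r-b)/2}.\qquad∎$$

### A.3 Proof of Proposition 3

Fix a base point $x$, and let $\varphi_u(s)=\mathbb E\,\partial^bf(x+sY_u)[u]$. For $s=1,\dots,p-b$, run the procedure on $y\mapsto s^{-p}f(x+sy)$. This function is $(p,1)$-smooth and is known to within $\varepsilon$, so we obtain $\varphi_u(s)$ to within $O(1)$.

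Since $|\varphi_u^{(p-b)}|\le\mathbb E|Y_u|^{p-b}\lesssim1$, polynomial extrapolation gives $\varphi_u(0)=\partial^bf(x)[u]$ to within a constant $C$. Let $T_x$ be any tensor that agrees with all these estimates to within $C$. The true derivative is one such tensor, and the net bound gives $\|T_x-\partial^bf(x)\|\le4C$.

Now define the slices of $T$ by applying $D_{1,e_{i_{b+1}}}\cdots D_{1,e_{i_r}}$ to $x\mapsto T_x$ at $0$. This uses at most $(pn)^{r-b}$ base points. For unit vectors $u_j$, the function $x\mapsto\partial^bf(x)[u]$ is $(p-b,1)$-smooth. By Proposition 1, every slice of $T-\partial^rf(0)$ has spectral norm $O(1)$. Proposition 2 concludes the proof. ∎

### A.4 Proof of Proposition 4

Suppose $J\ge1$. Since $A_J=\lambda^{b-J}$, the inequality $t_J<1/M$ reads $\theta^{b-J+1}<M^{b-p}\le1$. Hence $\theta<1$ and $\lambda^bM^p=\theta^bM^{p-b}<1$.

We have $t_J^{p-J}=\theta A_J$ by definition. Whenever $t_j^{p-j}=\theta A_j$ and $j\ge2$, we get $\theta A_{j-1}=\theta t_j^{p-j+1}$, and so $t_{j-1}=\theta^{1/(p-j+1)}t_j<1/M$. Downward induction proves the claims for $j<J$.

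It remains to check $t_J\ge\theta t_{J+1}$. If $J<b$, then
$$t_J^{p-J}=\theta t_{J+1}\cdot\theta A_{J+1}\ge\theta t_{J+1}^{p-J}.$$
If $J=b$, then $t_b=\theta^{1/(p-b)}\ge\theta\ge\theta t_{b+1}$.

Finally, (4) says that
$$A_{j-1}=\min\big\{\lambda A_j,\ (\theta A_j)^{\frac{p-j+1}{p-j}}\big\}.$$
Using the first expression for $j>i$ and the second for $j\le i$ produces the final value $\big(\theta^{S_i}\lambda^{(b-i)/(p-i)}\big)^p=\Phi_i^{-p}$. Both expressions increase with $A_j$. Hence $A_0\le\Phi_i^{-p}$ for every $i$, with equality for $i=J$. ∎

### A.5 Proof of Theorem 1(b)

By Proposition 1, each entry has error $\lesssim L\delta^{p-r}+\varepsilon\delta^{-r}$. The Frobenius norm then gives the upper bound.

For the lower bound, let $x_S=\delta\sum_{i\in S}e_i$ for each $r$-element set $S$, and put
$$f(x)=cL\delta^p\sum_S\psi\big(2(x-x_S)/\delta\big).$$
The summands have disjoint supports, so $f$ is $(p,L)$-smooth for small $c$. It vanishes near $0$ and at all points of $\delta\mathbb Z^n$ other than the $x_S$. Let the oracle add $\varepsilon$ at each $x_S$.

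Entries of $\widehat T$ with a repeated index are zero. All other entries equal $c_1^r(cL\delta^p+\varepsilon)\delta^{-r}$, where $c_1=\ell/(\ell+1)\ge1/2$. Testing with $n^{-1/2}(1,\dots,1)$ in every slot gives
$$\|\widehat T-\partial^rf(0)\|_\pi\ge\|\widehat T\|\gtrsim n^{r/2}\big(L\delta^{p-r}+\varepsilon\delta^{-r}\big).\qquad∎$$
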